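\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gT}{\mathcal{T}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}

\title{An Elementary Convergence Proof for Regularized Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning with linear function approximation can diverge. Lim and Lee proved that it converges with probability one after an $l_2$ regularization term is added, provided the weight of that term exceeds either of two explicit thresholds. This paper gives a short, self-contained proof of their theorem. Both thresholds imply the same inequality for the sum of the $p$-th powers of the errors, where $p$ is even. Convergence then follows from the binomial theorem and two telescoping sums. No differential equation, switching system or martingale convergence theorem is used. The proof does not need the features to be non-negative or orthogonal, and it also yields the existence of the limit point, which the original theorem assumes.
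\end{abstract}

\section{Introduction}

Q-learning~\citep{watkins1992q} is a basic algorithm of reinforcement learning. It converges when the Q-function is stored in a table, but it may diverge when the table is replaced by a linear model~\citep{baird1995residual}. \citet{lim2024regularized} studied a simple remedy, called RegQ, which shrinks the parameter toward zero at every step with a weight $\eta$. Their main result, Theorem~5.2, states that RegQ converges with probability one when $\eta$ exceeds the smaller of two thresholds, (S1) and (S2).

Their proof has several layers. The mean ordinary differential equation (O.D.E.) is enclosed between two comparison systems by a comparison principle for quasi-monotone maps, which requires non-negative and orthogonal features. These systems are shown to be stable by a criterion for switched systems under (S1), and by Gerschgorin's theorem under (S2). Finally, the theorem of \citet{borkar2000ode} supplies boundedness and convergence of the random iterates.

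The goal of this paper is to prove the same theorem by a direct calculation on the iterates. The contributions are the following:
\begin{enumerate}
\item We show that (S1) and (S2) imply one and the same inequality, with a large even exponent for (S1) and with exponent two for (S2) (Lemma~\ref{lem:drift}).
\item We deduce convergence with probability one from this inequality (Theorem~\ref{thm:main}). Boundedness of the iterates needs no separate argument. The only limit theorem used is that a non-negative random series is almost surely finite if the expectations of its terms are summable.
\item We remove non-negativity, orthogonality and the existence of a solution from the hypotheses, under both thresholds.
\end{enumerate}

\noindent\textbf{Related works}:

The closest work is \citet{lim2025understanding}, which contains the simplest earlier proof for RegQ that we know. It replaces the comparison systems by contraction theory, and already removes the three hypotheses above under a row dominance condition. That condition is weaker than (S1), but it does not cover (S2); see Appendix~\ref{app:examples}. The proof invokes a characterization of one-sided Lipschitz maps by their almost everywhere Jacobians, a stability theorem for contracting O.D.E.s, and the Borkar--Meyn theorem. None of these is needed here. \citet{lee2026switching} analyze linear and regularized Q-learning under a joint spectral radius condition, with a Lyapunov function built from all products of the mode matrices.

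The individual devices in our proof come from earlier work. The use of $p$-norms to study max-norm contractions appears in \citet{borkar1997analog} and \citet{chen2020finite}. \citet{lee2024smooth} use a sum of even powers as a Lyapunov function for the O.D.E. of tabular Q-learning, and then appeal to the O.D.E. method. Nearest to our approach, \citet{zhang2025formalizing} treats tabular Q-learning with large $p$ and linear temporal-difference learning with $p=2$, without an O.D.E. That argument uses the smoothness of $\frac12\|\cdot\|_p^2$ and the almost supermartingale theorem of \citet{robbins1971convergence}, both of which we avoid. Our estimate for $p=2$ is of the kind used for unregularized Q-learning by \citet{melo2008analysis} and \citet{chen2022finite}.

Our last step is a version of a lemma on slowly varying sequences found in \citet{alber1998projected}. Such a lemma was applied path by path to stochastic gradient descent by \citet{orabona2020almost}. We prove the version that we need in a few lines.

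\section{Preliminaries and Notations}

\subsection{Markov Decision Process}

Consider a Markov decision process with finite state space $\gS$, finite action space $\gA$, transition probabilities $P(s'|s,a)$, reward function $r:\gS\times\gA\times\gS\to\R$ and discount factor $\gamma\in(0,1)$. A \emph{sample} is a triple $\xi=(s,a,s')$, where $(s,a)$ is drawn from a fixed distribution $d$ and $s'\sim P(\cdot|s,a)$. The distribution of the next state $s'$ is
\[
\nu(s'):=\sum_{s,a}d(s,a)P(s'|s,a).
\]

\subsection{Notations}

We view $P$ as a stochastic matrix in $\R^{|\gS||\gA|\times|\gS|}$, and write $D:=\operatorname{diag}(d)$ and $R(s,a):=\E[r(s,a,s')\,|\,s,a]$. For $Q\in\R^{|\gS||\gA|}$, let $(MQ)(s):=\max_aQ(s,a)$. The Bellman operator is $\gT Q:=R+\gamma PM(Q)$. For a matrix, $\|\cdot\|_\infty$ denotes the operator norm induced by the max norm. For a vector $u$, we write $u^{p-1}$ for the vector with entries $u_i^{p-1}$. When $p$ is even,
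\[
\langle u^{p-1},u\rangle=\sum_iu_i^p=\|u\|_p^p .
\]

\subsection{Linear function approximation}

The Q-function is approximated by $X\theta$, where $\theta\in\R^h$ and the feature matrix $X\in\R^{|\gS||\gA|\times h}$ has rows $x(s,a)^\top$. Let $C:=X^\top DX$.

\begin{assumption}\label{asm}
We have $d(s,a)>0$ for all $(s,a)$, and $X$ has full column rank.
\end{assumption}

This makes $C$ positive definite. \citet{lim2024regularized} assume in addition that $X$ is non-negative with orthogonal columns. Their boundedness assumption on features and rewards is automatic for finite $\gS$ and $\gA$.

\section{Projected Bellman equation}

As in \citet{lim2024regularized}, the regularization weight is a number $\eta\ge0$. The regularized projected Bellman equation (RPBE) is
\begin{equation}\label{eq:rpbe}
f(\theta)=0,\qquad\text{where}\quad f(\theta):=X^\top DR+\gamma X^\top DPM(X\theta)-C\theta-\eta\theta .
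\end{equation}
Under Assumption~\ref{asm}, it is equivalent to $X\theta=X(C+\eta I)^{-1}X^\top D\,\gT(X\theta)$, which explains the name. Only the form~(\ref{eq:rpbe}) is used below.

\section{Algorithm}

Let $\xi_0,\xi_1,\dots$ be i.i.d.\ samples. Let the step-sizes be numbers $\alpha_k>0$ with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. From an arbitrary $\theta_0\in\R^h$, RegQ computes
\begin{equation}\label{eq:regq}
\theta_{k+1}=\theta_k+\alpha_kg(\theta_k,\xi_k),
\end{equation}
where, for $\xi=(s,a,s')$,
\[
g(\theta,\xi):=x(s,a)\Big(r(s,a,s')+\gamma\max_{a'}x(s',a')^\top\theta-x(s,a)^\top\theta\Big)-\eta\theta .
\]
By definition, $\E[g(\theta,\xi)]=f(\theta)$. Moreover, $\xi$ takes finitely many values, and each map $g(\cdot,\xi)$ is Lipschitz.

The condition on the regularization weight is
\begin{equation}\label{eq:eta}
\eta>\min\{\eta_1,\eta_2\},\qquad
\eta_1:=\gamma\|X^\top D\|_\infty\|X\|_\infty+\|C\|_\infty,\qquad
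\eta_2:=\kappa\,\lambda_{\max}(C),
\end{equation}
where
\[
\kappa:=\frac{\gamma\rho}{2}-\frac{2-\gamma}{2},\qquad \rho:=\max_{s,a}\frac{\nu(s)}{d(s,a)} .
\]
The numbers $\eta_1$ and $\eta_2$ are exactly (S1) and (S2) of \citet{lim2024regularized}. There, $\rho$ is written as the maximum of $d^\top P^\pi(e_a\otimes e_s)/d(s,a)$ over pairs $(s,a)$ and deterministic policies $\pi$, where $P^\pi$ is the state-action transition matrix. The numerator is the probability that $(s',\pi(s'))=(s,a)$. It equals $\nu(s)$ if $\pi(s)=a$ and zero otherwise, so the two expressions agree.

\section{Convergence Analysis}

The following lemma contains everything that we need from condition~(\ref{eq:eta}).

\begin{lemma}\label{lem:drift}
Suppose that Assumption~\ref{asm} and~(\ref{eq:eta}) hold. Then there are an even integer $p\ge2$ and a constant $c>0$ such that
\begin{equation}\label{eq:drift}
\big\langle u^{p-1},\,f(\theta+u)-f(\theta)\big\rangle\le-c\,\|u\|_p^p\qquad\text{for all }\theta,u\in\R^h .
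\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:drift}. It uses H\"older's inequality when $\eta>\eta_1$, and $2ab\le a^2+b^2$ when $\eta>\eta_2$. Appendix~\ref{app:examples} shows that $p=2$ does not suffice in general. We can now state Theorem~5.2 of \citet{lim2024regularized}, without its additional assumptions on the features.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asm} and~(\ref{eq:eta}) hold, and let $\theta^*_\eta$ be a solution of the RPBE~(\ref{eq:rpbe}). Then it is the only solution, and the iterates~(\ref{eq:regq}) satisfy $\theta_k\to\theta^*_\eta$ with probability one.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It expands the polynomial $V_k=\|\theta_k-\theta_\eta^*\|_p^p$ along one step of the algorithm. In expectation, Lemma~\ref{lem:drift} gives $\sum_k\alpha_kV_k<\infty$, so $V_k$ comes arbitrarily close to zero infinitely often. On each path, the same series bounds the total increase of $\min\{V_k,1\}^2$, so $V_k$ eventually stays close to zero.

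Appendices~\ref{app:drift} and~\ref{app:main} form the whole proof of the original theorem. The next lemma is a supplement, proved in Appendix~\ref{app:existence}.

\begin{lemma}\label{lem:existence}
Under Assumption~\ref{asm} and~(\ref{eq:eta}), the RPBE~(\ref{eq:rpbe}) has a solution.
\end{lemma}

The stability of the mean O.D.E., which is Theorem~5.1 of \citet{lim2024regularized}, is also a by-product. Along $\dot\theta_t=f(\theta_t)$, inequality~(\ref{eq:drift}) reads $\frac{d}{dt}\|\theta_t-\theta_\eta^*\|_p^p\le-pc\|\theta_t-\theta_\eta^*\|_p^p$. Hence $\|\theta_t-\theta_\eta^*\|_p\le e^{-ct}\|\theta_0-\theta_\eta^*\|_p$.

\section{Conclusion}

We have proved the convergence of RegQ for the full range of weights and step-sizes in \citet{lim2024regularized}, using one polynomial inequality and elementary estimates on sums. The last step of the proof relies on the pathwise bound on each update that the finite model provides. Unbounded reward noise and Markovian sampling lie outside the original theorem and are not treated here.

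\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

\begin{proof}
Put $z:=Xu$ and $v:=M(X\theta+z)-M(X\theta)$. Then $|v(s)|\le\max_a|z(s,a)|$ for every $s$, and
\[
f(\theta+u)-f(\theta)=w-\eta u,\qquad\text{where}\quad w:=\gamma X^\top DPv-Cu .
\]

\emph{Case $\eta>\eta_1$.} Since $\|Pv\|_\infty\le\|z\|_\infty\le\|X\|_\infty\|u\|_\infty$, we have $\|w\|_\infty\le\eta_1\|u\|_\infty$. For even $p$, H\"older's inequality therefore gives
\[
\langle u^{p-1},w\rangle\le\|u\|_p^{p-1}\|w\|_p\le h^{1/p}\eta_1\|u\|_p^p .
\]
Thus~(\ref{eq:drift}) holds with $c=\eta-h^{1/p}\eta_1$, which is positive when $p$ is large.

\emph{Case $\eta>\eta_2$.} For a sample $(s,a,s')$, we have
\[
\E[z(s,a)^2]=u^\top Cu,\qquad
\E[v(s')^2]\le\sum_{s,a}\nu(s)z(s,a)^2\le\rho\,u^\top Cu .
\]
Bounding a product by half the sum of the squares, we obtain
\[
\langle u,w\rangle=\gamma\,\E[z(s,a)v(s')]-u^\top Cu\le\Big(\frac{\gamma(1+\rho)}{2}-1\Big)u^\top Cu=\kappa\,u^\top Cu .
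\]
Thus~(\ref{eq:drift}) holds with $p=2$ and $c=\lambda_{\min}(\eta I-\kappa C)$. If $\kappa\ge0$, then $c=\eta-\eta_2>0$. If $\kappa<0$, then $c>0$ because $\eta\ge0$ and $C$ is positive definite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Take $p$ and $c$ from Lemma~\ref{lem:drift}. If $\theta_\eta^*+u$ is also a zero of $f$, then~(\ref{eq:drift}) forces $u=0$. This proves uniqueness.

\emph{Step 1: expansion.} Write $u_k:=\theta_k-\theta_\eta^*$, $g_k:=g(\theta_k,\xi_k)$ and $V_k:=\|u_k\|_p^p$. Each of these takes finitely many values, so all expectations below are finite. The finitely many maps $g(\cdot,\xi)$ are Lipschitz, so there is a deterministic constant $K>0$ such that
\[
\sum_i\big(|u_{k,i}|+|g_{k,i}|\big)^p\le K(1+V_k)\qquad\text{for all }k .
\]
Choose $k_0$ such that $\alpha_k\le\min\{1,c/K\}$ for $k\ge k_0$, and consider only such $k$. Expand $V_{k+1}=\sum_i(u_{k,i}+\alpha_kg_{k,i})^p$ by the binomial theorem. Bounding the terms of degree at least two in $\alpha_k$, or those of degree at least one, gives respectively
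\begin{align}
V_{k+1}&\le V_k+p\alpha_k\langle u_k^{p-1},g_k\rangle+K\alpha_k^2(1+V_k),\label{eq:second}\\
V_{k+1}&\le V_k+K\alpha_k(1+V_k).\label{eq:first}
\end{align}

\emph{Step 2: summation in expectation.} Since $\xi_k$ is independent of $\theta_k$ and $f(\theta_\eta^*)=0$, Lemma~\ref{lem:drift} gives
\[
\E\langle u_k^{p-1},g_k\rangle=\E\langle u_k^{p-1},f(\theta_k)-f(\theta_\eta^*)\rangle\le-c\,\E V_k .
\]
As $p\ge2$ and $K\alpha_k\le c$, taking expectations in~(\ref{eq:second}) yields
\[
c\,\alpha_k\E V_k\le\E V_k-\E V_{k+1}+K\alpha_k^2 .
\]
Summing over $k\ge k_0$ shows that $\sum_k\alpha_k\E V_k<\infty$. Hence $\sum_k\alpha_kV_k<\infty$ with probability one.

\emph{Step 3: summation along a path.} Fix a sample path on which this series is finite, and let $y_k:=\min\{V_k,1\}$. Then $y_{k+1}\le y_k+2K\alpha_k$. Indeed, this is trivial if $y_k=1$, and follows from~(\ref{eq:first}) otherwise. Squaring gives
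\[
y_{k+1}^2\le y_k^2+\varepsilon_k,\qquad\text{where}\quad\varepsilon_k:=4K\alpha_kV_k+4K^2\alpha_k^2\quad\text{is summable}.
\]
Consequently,
\[
\limsup_{n\to\infty}y_n^2\le y_k^2+\sum_{j\ge k}\varepsilon_j\qquad\text{for every }k\ge k_0 .
\]
Since $\sum_k\alpha_ky_k<\infty$ and $\sum_k\alpha_k=\infty$, some subsequence of $(y_k)$ tends to zero. Along that subsequence the right-hand side tends to zero. Therefore $y_n\to0$, that is, $\theta_n\to\theta_\eta^*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:existence}}\label{app:existence}

\begin{proof}
Take $p$ and $c$ from Lemma~\ref{lem:drift}, and let $L$ be a Lipschitz constant of $f$ for $\|\cdot\|_p$. For $0<t\le1$, the expansion that gave~(\ref{eq:second}), together with~(\ref{eq:drift}), shows that
\[
\big\|u+t\big(f(\theta+u)-f(\theta)\big)\big\|_p^p\le\big(1-pct+(1+L)^pt^2\big)\|u\|_p^p
\qquad\text{for all }\theta,u\in\R^h.
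\]
For small $t$, the map $\theta\mapsto\theta+tf(\theta)$ is therefore a contraction of $(\R^h,\|\cdot\|_p)$. By the Banach fixed-point theorem it has a fixed point, which is a zero of $f$.
\end{proof}

\subsection{Discussion on condition~(\ref{eq:eta})}\label{app:examples}

The two examples below are not used in the proofs. Each has a single action and satisfies all the assumptions of \citet{lim2024regularized}.

\emph{The condition $\eta>\eta_2$ does not imply row dominance.} Take two states, uniform $d$, all transition probabilities equal to $1/2$, $X=\operatorname{diag}(1,10)$, $\gamma=0.9$ and $\eta=1$. Then $\rho=1$ and $\eta_2=-5<\eta$. The map $f$ is affine, and the first row of its Jacobian is $(-1.275,\ 2.25)$. The diagonal entry does not dominate this row, so the row dominance condition of \citet{lim2025understanding} fails, while Theorem~\ref{thm:main} applies.

\emph{The condition $\eta>\eta_1$ does not imply~(\ref{eq:drift}) with $p=2$.} Take $n$ states, uniform $d$ and $X=I$, and let every transition lead to state $1$. Then $\eta=2/n$ exceeds $\eta_1=(1+\gamma)/n$. For $u=(\sqrt n,1,\dots,1)^\top$,
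\[
\langle u,f(\theta+u)-f(\theta)\rangle=\frac{\gamma}{n}\,u_1\sum_iu_i-\frac3n\|u\|_2^2\ge\gamma\sqrt n-6,
\]
which is positive when $n$ is large.

\end{document}
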